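# ALMOST SURE BOOTSTRAPPING OF WEIGHTED EMPIRICAL AND QUANTILE PROCESSES

Claude

*Autonomous unpublished manuscript*

Csörgő and Mason (1989) showed that the uniform empirical and quantile processes can be bootstrapped in probability under every Chibisov–O'Reilly weight. We determine when this can be improved to almost sure validity. Suppose that the quantile function has a positive continuous derivative, that the weight is mildly regular and passes the Chibisov–O'Reilly test, and that the resampling size $m=O(n)$ grows regularly. Then the bootstrap of the weighted quantile process is valid almost surely if and only if the largest weighted sample spacing tends to zero almost surely. This is a quantile counterpart of the Giné–Zinn theorem. For regular tails it becomes an integral test that depends on the extreme value index. In the uniform case, all Chibisov–O'Reilly weights give almost sure validity exactly when $m=O(n/\sqrt{\log\log n})$ for the quantile process, and exactly when $\sum m(n)/(n^2\log\log n)<\infty$ for the empirical process.

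*Key words and phrases.* Bootstrap, almost sure convergence, weighted empirical and quantile processes, spacings, integral tests.

**1. Introduction and discussion.** Let $X_1,X_2,\dots$ be independent with distribution function $F$ and quantile function $Q$. Write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics of the first $n$, and $Q_n(s)=X_{\lceil ns\rceil,n}$. Draw $m=m(n)$ values with replacement from this sample, and let $\tilde Q_{m,n}$ be their quantile function. When $F$ is uniform on $(0,1)$, let $\alpha_{m,n}$ be $m^{1/2}$ times the difference between the empirical distribution functions of the resample and the sample, and let $\beta_{m,n}=m^{1/2}(Q_n-\tilde Q_{m,n})$.

The questions below concern the ends of the unit interval, so we work on $(0,\frac12]$. The other half is its mirror image (Remark 2). Let $\mathscr Q$ be the class of positive functions that are nondecreasing near zero and bounded away from zero on each $[\delta,\frac12]$. We call $q\in\mathscr Q$ a Chibisov–O'Reilly function if
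$$\int_0^{1/2}s^{-1}\exp\{-cq^2(s)/s\}\,ds<\infty\quad\text{for all }c>0.\tag{1.1}$$

For a bootstrapped process $\tilde r_n$ and its intended limit $\mathscr G$, put
$$d_n=\sup_h|E^*h(\tilde r_n)-Eh(\mathscr G)|.\tag{1.2}$$
The asterisk denotes conditioning on $X_1,X_2,\dots$, and $h$ runs over the functions on $\ell^\infty(0,\frac12]$ that are bounded by 1 and have Lipschitz constant 1. The bootstrap is *valid in probability*, or *valid almost surely*, if $d_n\to0$ in that sense. Quantile processes are set equal to zero for $s<\lambda/m$, and validity then means validity for every $\lambda>0$. By the Hewitt–Savage law, $d_n\to0$ has probability zero or one.

Theorem 2.2 of Csörgő and Mason (1989) shows that under (1.1) the bootstrap is valid in probability for $\alpha_{m,n}/q$ and, when $m\asymp n$, for $\beta_{m,n}/q$. The limit is $B/q$, where $B$ is a Brownian bridge. They note that their method does not yield almost sure validity. Our aim is to find exactly how much of their theorem holds almost surely.

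For the empirical process with $m=n$ the answer is known. Giné and Zinn (1990) proved that almost sure validity for a class of functions is equivalent to the Donsker property together with a square integrable envelope. Here this gives the condition $\int_0^{1/2}q^{-2}<\infty$. Arcones and Giné (1989) found, for the mean with infinite variance, that smaller resamples can restore almost sure convergence.

For quantile processes, almost sure validity on compact subintervals goes back to Bickel and Freedman (1981); see also Doss and Gill (1992). The recent preprint arXiv:2612.17959 obtains it for the integrated quantile process. Einmahl and Mason (1988) give strong laws for weighted quantile processes without resampling. Csörgő, Horváth and Kokoszka (2000) and Alvarez-Andrade and Bouzebda (2019) give strong approximations of bootstrapped processes. We know of no earlier necessary and sufficient condition for almost sure validity for a weighted quantile process, even for uniform $F$ and $m=n$.

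We assume throughout that
$$n\asymp m\,k(m),\quad\text{where }k\ge1\text{ is nondecreasing and }k(2x)\le Ck(x).\tag{1.3}$$
The choice $k\equiv1$ is condition (2.11) of Csörgő and Mason. Sizes such as $n^{a}$ with $0<a<1$, $n/\log n$ and $n/\log\log n$ are also allowed. We do not treat $m/n\to\infty$.

The main result is Theorem 3.1. It concerns $m^{1/2}v(Q_n-\tilde Q_{m,n})$, where $Q'$ is positive and continuous and $vQ'$ passes the Chibisov–O'Reilly test in the form (3.2). Under the mild condition (3.1), which puts no restriction on $F$ when $v$ is a power, the bootstrap is valid almost surely if and only if
$$\sup_{\lambda/m\le s\le1/2}m^{1/2}v(s)\{Q_n(s+1/n)-Q_n(s)\}\to0\quad\text{a.s. for every }\lambda>0.\tag{1.4}$$
The theorem also converts (1.4) into a series test. The envelope condition of Giné and Zinn says that the largest contribution of one observation is almost surely negligible. In (1.4) spacings take the place of observations.

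The resulting conditions differ from the one for the empirical process. Take $m\asymp n$ and assume (1.1). Then $\beta_{m,n}/q$ can be bootstrapped almost surely if and only if
$$\int_0^{1/2}s^{-1}\exp\{-cq(s)/s^{1/2}\}\,ds<\infty\quad\text{for all }c>0.\tag{1.5}$$
This test lies strictly between (1.1) and $\int q^{-2}<\infty$. For other regular tails the test changes with the extreme value index $\gamma$, and it adds nothing to (1.1) precisely when $-\frac12\le\gamma<0$. For the unweighted process, (3.2) alone gives almost sure validity, with no regularity of the tail.

Section 2 treats the empirical process under (1.3), and Section 3 proves the main theorem. Section 4 evaluates its series in examples. Section 5 finds the resampling sizes that work for all Chibisov–O'Reilly functions at once. The Borel–Cantelli argument behind the lower bounds is in the Appendix.

**2. The bootstrapped uniform empirical process.** Let $U_1,U_2,\dots,\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$, and take $X_i=Q(U_i)$. Let $G_n$ and $E_m$ be the empirical distribution functions of the two sequences. Put $Z_n=nG_n$, $e_m(u)=m^{1/2}(E_m(u)-u)$ and $\xi_m(s)=\xi_{\lceil ms\rceil,m}$. As in Csörgő and Mason (1989), we may take
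$$\alpha_{m,n}=e_m\circ G_n,\qquad \tilde Q_{m,n}=Q_n\circ\xi_m.$$
We use the dyadic notation
$$s_l=2^{-l},\qquad I_l=[s_l,2s_l],\qquad m_j=m(2^j),\qquad N=2^js_l\qquad(l\ge2).$$
The positive constants $c,C$ may change from line to line, but never depend on $n$, $j$ or $l$. From (1.3) we have $m\to\infty$, $m=O(n)$ and
$$c\,m(n)\le m(n')\le C(n'/n)\,m(n),\qquad n\le n'.\tag{2.1}$$

We need three standard facts. If $Z$ is binomial with mean $\mu$ and $r\ge1$ is an integer, then
$$P\{Z\ge r\}\le(e\mu/r)^r,\qquad P\{Z\le\mu/2\}\le e^{-\mu/8}.\tag{2.2}$$
For $t\le\frac12$ and $y>0$,
$$P\Big\{\sup_{u\le t}|E_m(u)-u|\ge y\Big\}\le2\exp\{-cmy^2/(t+y)\};\tag{2.3}$$
see Shorack and Wellner (1986), Chapter 11. Finally, by Wellner (1978), for $\lambda,\eta>0$ there is an $A\ge1$ such that, for each $m$, with probability at least $1-\eta$,
$$E_m(u)\le Au\ \text{ for all }u,\qquad s/A\le\xi_m(s)\le As\ \text{ for all }s\ge\lambda/m.\tag{2.4}$$

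In both of our problems, $\mathscr G(s)\to0$ a.s. as $s\downarrow0$, and the bootstrap is valid almost surely on each $[\delta,\frac12]$. Almost sure validity is therefore equivalent to
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P^*\Big\{\sup_{s\le\delta}|\tilde r_n(s)|>\varepsilon\Big\}=0\quad\text{a.s. for every }\varepsilon>0.\tag{2.5}$$
Indeed, $d_n$ exceeds its analogue on $[\delta,\frac12]$ by at most the expectations of the two suprema over $(0,\delta]$, truncated at 2. Conversely, the supremum truncated at 1 is an admissible $h$ in (1.2). In the same way, (2.5) with $P$ in place of $P^*$ gives validity in probability.

Put $a_n=n/m^{1/2}$ and $t(x)=P\{U_1\le\frac12,\ q(U_1)\le1/x\}$.

THEOREM 2.1. *Assume* (1.3), *and let $q$ be a Chibisov–O'Reilly function. The following are equivalent.*

(a) *The bootstrap of $\alpha_{m,n}/q$ is valid almost surely.*

(b) $a_nq(U_{1,n})\to\infty$ *a.s.*

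(c) $\sum_nt(a_n)<\infty$.

For $m=n$, (c) is the Giné–Zinn condition $\int q^{-2}<\infty$.

PROOF. Almost sure validity on $[\delta,\frac12]$ follows from the Glivenko–Cantelli theorem and the weak convergence of $e_m$. The Chibisov–O'Reilly theorem [Csörgő, Csörgő, Horváth and Mason (1986), Theorem 4.2.1] says that, under (1.1), $B(s)/q(s)\to0$ a.s. as $s\downarrow0$ and $e_m/q$ converges weakly to $B/q$. Thus (a) is equivalent to (2.5).

The smallest observation is absent from the resample with conditional probability $(1-1/n)^m\ge c$. In that case $|\alpha_{m,n}(U_{1,n})|=1/a_n$. Since $U_{1,n}\to0$, (a) implies (b). If (c) fails, then almost surely $U_n\le\frac12$ and $q(U_n)\le1/a_n$ infinitely often, so (b) fails.

Assume (c), and put $b_j=a_{2^j}$. By (2.1), $a_{n'}/a_n\ge c(n'/n)^{1/2}$ for $n\le n'$. Hence (c) is equivalent to
$$\sum_j2^jt(b_j)<\infty.\tag{2.6}$$
Consider only those $l$ for which $q$ is nondecreasing on $(0,2s_l]$. Let $J(l)$ be the largest $j\ge0$ with $b_jq(s_l)\le1$, or zero if there is none. If $J(l)=j\ge1$, then $s_l\le t(b_j)$. Therefore $\sum_l2^{J(l)}s_l<\infty$. Also, $b_jq(s_l)\ge c2^{(j-J(l))/2}$ for $j>J(l)$.

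We claim that for each $\theta>0$, almost surely for all large $n$,
$$G_n(s)\le24s+\theta q(s)m^{-1/2}\quad\text{on all these intervals }I_l.\tag{2.7}$$
A violation with $2^j\le n<2^{j+1}$ and $s\in I_l$ forces
$$Z_{2^{j+1}}(2s_l)>24N+c\theta b_jq(s_l).$$
The left side has mean $4N$, so by (2.2) this has probability at most $CN2^{-c\theta b_jq(s_l)}$. The sum of these bounds over $j$ is at most $C2^{J(l)}s_l$, which is summable in $l$. This proves (2.7).

Fix $\varepsilon,\eta>0$, take $A$ from (2.4), and let $\theta=\varepsilon/(2A)$. On the event (2.4) we have $|e_m(u)|\le Am^{1/2}u$. If $G_n(s)>48s$, then (2.7) gives $G_n(s)\le2\theta q(s)m^{-1/2}$, and so $|\alpha_{m,n}(s)|\le\varepsilon q(s)$. If $G_n(s)\le48s$ and $s\le\delta$, then
$$|\alpha_{m,n}(s)|/q(s)\le\sup_{u\le48\delta}|e_m(u)|/q(u/48).$$
The function $q(\cdot/48)$ also satisfies (1.1). So for small $\delta$ and large $m$, the right side is at most $\varepsilon$ with probability at least $1-\eta$. This proves (2.5). □

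**3. The general bootstrapped quantile process.** From now on, $Q$ is assumed to have a positive continuous derivative $g$ on $(0,1)$. Let $v$ be positive on $(0,\frac12]$ and bounded on each $[\delta,\frac12]$. Consider
$$\tilde r_n(s)=m^{1/2}v(s)\{Q_n(s)-\til de Q_{m,n}(s)\}\,I(s\ge\lambda/m),\qquad\mathscr G=vgB.$$
Call a function $h$ *doubling* if $h(t)\asymp h(s)$ for $s\le t\le2s$ and small $s$. We assume that
$$v(t)\le Cv(s)\text{ for }s\le t\le2s\text{ and small }s,\quad\text{and one of }v,g\text{ is doubling}.\tag{3.1}$$
This covers $v(s)=s^\beta$ with any $g$. It also covers $v=1/(gq)$ with $g$ doubling and any $q\in\mathscr Q$. The Chibisov–O'Reilly test takes the form
$$\sum_le^{-cL_l}<\infty\quad\text{for all }c>0,\qquad\text{where }L_l^{-1}=s_l\sup_{I_l}(vg)^2.\tag{3.2}$$
When $vg=1/q$ with $q\in\mathscr Q$, this is (1.1). For $\varepsilon>0$ and a pair $(j,l)$, define
$$\Delta=\frac{\varepsilon}{m_j^{1/2}v(s_l)},\qquad x_\pm=\frac{F(Q(s_l)\pm\Delta)}{s_l}.$$
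Thus $0\le x_-\le1\le x_+$.

THEOREM 3.1. *Assume that $g=Q'$ is positive and continuous and that* (1.3), (3.1) *and* (3.2) *hold. Then the bootstrap of $\tilde r_n$ is valid in probability, and the following are equivalent.*

(a) *It is valid almost surely.*

(b) *The spacing condition* (1.4) *holds.*

(c) *For every $\varepsilon>0$,*
$$\sum_{(j,l):\ m_js_l\ge\varepsilon}\Big\{\exp(-\varepsilon Nx_+)+(x_-/2)^{\lceil\varepsilon N\rceil}\Big\}<\infty.\tag{3.3}$$

REMARK 1. Every pair in (3.3) has $N\ge c\varepsilon$, and its term is at most $2^{1-\varepsilon N}$. Hence the pairs with $N\ge cK_l$ contribute a finite sum whenever $K_l$ passes the test in (3.2). Also, there are only $O(j)$ pairs for each $j$. So the exponential terms with $x_+s_l>\frac12$ have a finite sum.

PROOF OF THEOREM 3.1. We have $P\{\sup_{I_l}|\mathscr G|>\varepsilon\}\le C\exp(-c\varepsilon^2L_l)$, so $\mathscr G(s)\to0$ a.s. as $s\downarrow0$. Bernstein's inequality and the Borel–Cantelli lemma show that almost surely, for large $n$ and all $1\le i<i+r\le n$,
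$$|U_{i+r,n}-U_{i,n}-r/n|\le C\{(r\log n)^{1/2}+\log n\}/n.\tag{3.4}$$
Since $m=O(n)$, it follows that for almost every sample sequence
$$\sup_s m^{1/2}\big|U_{\lceil ns\rceil,n}-U_{\lceil n\xi_m(s)\rceil,n}-(s-\xi_m(s))\big|\to0$$
in $P^*$-probability. The process $m^{1/2}(s-\xi_m(s))$ converges weakly to $B$. The mean value theorem now gives almost sure validity on each $[\delta,\frac12]$. It remains to study (2.5).

*Proof that* (c) *implies* (a). Fix $\lambda,\varepsilon,\eta\in(0,1)$. Let $2^j\le n<2^{j+1}$ and $s\in I_l$, with $s\ge\lambda/m$. By (2.1), $m\asymp m_j$. So we need only consider pairs with $m_js_l\ge\lambda_1$ and $N\ge\lambda_1$, for some constant $\lambda_1>0$.

Take $A\ge1/\lambda_1$ as in (2.4) and put $H=60A^2$. We restrict to $l\ge l_0$, where $l_0$ will be large and $Hs_{l_0}\le\frac12$. Define
$$\bar g_l=\sup_{s_l/H\le t\le Hs_l}g(t),\qquad K_l^{-1}=s_lv^2(s_l)\bar g_l^2,\qquad y=\frac{\Delta}{\bar g_l}=\varepsilon\Big(\frac{K_ls_l}{m_j}\Big)^{1/2}.$$
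By (3.1), $K_l\ge c\min_{|l'-l|\le C}L_{l'}$. Hence $K_l$ also passes the test in (3.2).

Call the pair $(j,l)$ *outer* if $y>Hs_l$, and *inner* otherwise. For an outer pair, $Q(Hs_l)-Q(s_l/H)<\Delta$, and so
$$x_+\ge H,\qquad x_-\le1/H.\tag{3.5}$$
For an inner pair, $m_js_l\ge\varepsilon^2K_l/H^2$, and so
$$N\ge cK_l,\qquad my\ge cK_l,\qquad 2^jy\ge c(NK_l)^{1/2}.\tag{3.6}$$
In particular, $my\ge2$ and $2^jy\ge1$ for inner pairs when $l_0$ is large.

We first control the resampling. On the event (2.4),
$$|\xi_m(s)-s|\le\sup_{u\le2As_l}|E_m(u)-u|+1/m.$$
For an inner pair, (2.3) shows that the supremum exceeds $y/2$ with probability at most $2e^{-cK_l}$. Choose $l_0$ so that the sum of these bounds is below $\eta$. Then there is an event $R_n$, determined by the $\xi_i$ and of probability at least $1-2\eta$, on which the following hold for all relevant $s$ and $l\ge l_0$:

- The ranks $\lceil ns\rceil$ and $\lceil n\xi_m(s)\rceil$ lie between $r_-=\lceil N/A\rceil$ and $r_+=\lceil4AN\rceil\le5AN$.
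- For an inner pair, these two ranks differ by at most $3\cdot2^jy$.

Next we control the sample. Put $(u_-,u_+)=(x_-s_l,x_+s_l)$ for an outer pair, and $(u_-,u_+)=(s_l/H,Hs_l)$ for an inner pair. Call the pair *bad* if
$$Z_{2^{j+1}}(u_-)\ge r_-\quad\text{or}\quad Z_{2^j}(u_+)<r_+.$$
An inner pair is also called bad if one of the cells $(8(i-1)y,\,8iy]$ contained in $(0,Hs_l]$ holds at most $4\cdot2^jy$ of the points $U_1,\dots,U_{2^j}$.

Suppose that $R_n$ occurs and the pair is not bad. Then
$$u_-<U_{r_-,n}\le U_{r_+,n}\le u_+.$$
For an outer pair this gives $|Q_n(s)-\tilde Q_{m,n}(s)|\le2\Delta$. For an inner pair, the two uniform order statistics in question differ by at most $16y$, since otherwise a whole cell would lie between them. In that case $|Q_n(s)-\tilde Q_{m,n}(s)|\le16y\bar g_l=16\Delta$. In both cases
$$|\tilde r_n(s)|\le C_1\varepsilon,\tag{3.7}$$
where $C_1$ depends only on the constants in (2.1) and (3.1).

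By (2.2) and (3.6), an inner pair is bad with probability at most
$$2^{-N/A}+e^{-N}+HN\exp\{-c(NK_l)^{1/2}\}.$$
As $j$ varies, $N$ runs through powers of two that are at least $cK_l$. So these bounds have sum at most $Ce^{-cK_l}$ over $j$, and a finite sum over all inner pairs.

By (2.2) and (3.5), an outer pair is bad with probability at most
$$(2eAx_-)^{\lceil N/A\rceil}+\exp(-Nx_+/8).\tag{3.8}$$
Let $\varepsilon'=\min\{\varepsilon,\lambda_1,1/(8A)\}$. If $N\ge4A$, then $\lceil N/A\rceil\ge2\lceil\varepsilon'N\rceil$, and $(2eAx_-)^2\le x_-/2$ by (3.5). If $N<4A$, then $\lceil\varepsilon'N\rceil=1$. Replacing $\varepsilon$ by $\varepsilon'$ can only increase $x_-$ and decrease $x_+$. Therefore (3.8) is at most $4eA$ times the corresponding term of (3.3) with $\varepsilon'$ in place of $\varepsilon$.

Under (c), then, almost surely only finitely many pairs are bad. For all large $n$, (3.7) holds on $R_n$ for all $s\le s_{l_0}$. This is (2.5).

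*Validity in probability.* Keep $A$ and $H$ fixed. Without assuming (c), we show that the probability of a bad pair $(j,l)$ with $l\ge l_0$ tends to zero as $l_0\to\infty$, uniformly in $j$. This is clear for inner pairs.

By (3.5), the bounds (3.8) with $N>N_1$ have an arbitrarily small sum if $N_1$ is large. For each $j$, only a bounded number of pairs have $N\le N_1$. For these, $m_js_l$ is bounded, so the argument for (3.5) applies with any prescribed $H$ once $l$ is large. Thus $x_+\to\infty$ and $x_-\to0$ uniformly over these pairs, and (3.8) tends to zero. Hence (2.5) holds with $P$ in place of $P^*$.

*Proof that* (a) *implies* (b). Suppose that, with positive probability, the quantity in (1.4) exceeds $\varepsilon$ along a subsequence, at points $s=s(n)$. By (3.4), $s(n)\to0$. Put $u=\lceil ns\rceil/n$. If fewer than $ms$ of $\xi_1,\dots,\xi_m$ are at most $u$, then $\tilde Q_{m,n}(s)\ge Q_n(s+1/n)$, and so $|\tilde r_n(s)|>\varepsilon$.

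The count in question is binomial with mean $mu\in[ms,ms+C]$. When $ms$ stays bounded, the event has probability at least $(1-u)^m\ge c$. When $ms\to\infty$, its probability tends to $\frac12$. This contradicts (2.5).

*Proof that* (b) *implies* (c). Suppose that (3.3) diverges for some $\varepsilon$. Let $\rho\le\min(1,\varepsilon/11)$ be a power of two. To each pair $(j,l)$ with $\rho2^j\ge2$, attach
$$n=\rho2^j,\qquad r=\lceil ns_l\rceil=\lceil\rho N\rceil.$$
Since $N\ge c\varepsilon$, each $(n,r)$ arises from a bounded number of pairs. Moreover, either $ns_l/r=1$, or $r=1$ and $ns_l\ge c$. We apply Proposition 1 of the Appendix in one of two ways.

If the exponential terms of (3.3) have infinite sum, discard the pairs with $x_+s_l>\frac12$, using Remark 1, and take $(a,b)=(s_l,x_+s_l)$. The summand in (A.1) is then at least
$$c\,2^{-r}\exp(-4\rho Nx_+-2r)\ge c\exp(-7\rho Nx_+)\ge c\exp(-\varepsilon Nx_+).$$
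Otherwise, discard the pairs with $x_-=0$ and take $(a,b)=(x_-s_l,s_l)$. The summand is then at least
$$c\,(x_-/2)^r\exp(-4\rho N-2r)\ge c\,x_-^re^{-7\rho N}\ge c\,(x_-/2)^{\lceil\varepsilon N\rceil}.$$
In either case (A.1) holds and $Q(b)-Q(a)=\Delta$. So with positive probability, for infinitely many pairs,
$$Q_n(s_l+1/n)-Q_n(s_l)=X_{r+1,n}-X_{r,n}\ge\Delta.$$
Since $m(n)\asymp m_j$ and $m_js_l\ge\varepsilon$, condition (1.4) fails for some $\lambda>0$. □

REMARK 2. The endpoint 1 is handled by passing to $-X_i$. This replaces ranks such as $\lceil ns\rceil$ by $\lfloor ns\rfloor+1$, which changes only constants in the proofs. Validity on the whole of $(0,1)$ amounts to (2.5) at both ends.

**4. Examples: Regular tails and power weights.** We first suppose that, for some real $\gamma$ and all small $s$,
$$g(us)/g(s)\asymp u^{-\gamma-1}\quad\text{uniformly in }1\le u\le\log(1/s).\tag{4.1}$$
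Student's law with $\nu$ degrees of freedom has $\gamma=1/\nu$. The normal and logistic laws have $\gamma=0$. A density of order $x^{\kappa-1}$ at a finite left endpoint $0$ has $\gamma=-1/\kappa$. In particular, the uniform law has $\gamma=-1$.

THEOREM 4.1. *Assume that $g$ is positive and continuous and that* (1.3) *and* (4.1) *hold. Let $v=1/(gq)$, where $q$ is a Chibisov–O'Reilly function, and put $w(s)=q(s)/s^{1/2}$. If $-\frac12\le\gamma<0$, the bootstrap of $\tilde r_n$ is valid almost surely. For other $\gamma$, it is valid almost surely if and only if, for every $c>0$, the following integral converges at zero:*
$$\int_0 s^{-1}w(s)^{-\lceil ck(1/s)\rceil/\gamma}\,ds\qquad\text{if }\gamma>0,$$
$$\int_0 s^{-1}\exp\{-ck(1/s)\,w(s)\}\,ds\qquad\text{if }\gamma=0,$$
$$\int_0 s^{-1}\exp\{-ck(1/s)\,w(s)^{1/|\gamma|}\}\,ds\qquad\text{if }\gamma<-\tfrac12.$$

PROOF. Put $w_l=w(s_l)$ and $k_l=k(2^l)$. Then $L_l=w_l^2$ for large $l$, and $w_l\to\infty$. For $\gamma>0$, $0<c_0\le1$ and large $l$ we have
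$$(c_0w_l^{-1/\gamma})^{\lceil ck_l\rceil}\ge c_0w_l^{-\lceil4ck_l\rceil/\gamma},\tag{4.2}$$
as is seen by separating the case $ck_l\le1$. So none of the tests is affected by constant factors in $w$ or $k$. On $I_l$ we have $w_l/\sqrt2\le w(s)\le\sqrt2\,w_{l-1}$. The integrals may therefore be replaced by the corresponding sums over $l$.

Replace $x_+$ by $\min(x_+,l^2)$ and $x_-$ by $\max(x_-,l^{-2})$. This does not affect (3.3), because terms with these capped values have sum $O(l^{-2})$ over $j$. Put
$$z=\frac{\Delta}{s_lg(s_l)}=\frac{\varepsilon w_l}{(m_js_l)^{1/2}}.$$
A bounded number of iterations extends (4.1), at $s=s_l$, to $l^{-2}\le u\le l^2$. Integration then gives, for large $l$ and all $z$ above a constant $z_0$,
$$\begin{aligned}
&x_+\asymp\min(z^{1/|\gamma|},l^2),\quad x_-=l^{-2}&&\text{if }\gamma<0,\\
&\max(e^{-Cz},l^{-2})\le x_-,\ 1/x_+\le\max(e^{-cz},l^{-2})&&\text{if }\gamma=0,\\
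&x_+=l^2,\quad x_-\asymp\max(z^{-1/\gamma},l^{-2})&&\text{if }\gamma>0.
\end{aligned}\tag{4.3}$$

For necessity, choose for each $l$ a $j$ with $2^j\asymp2^lk_l$. Then $m_j\asymp2^l$, $N\asymp k_l$ and $z\asymp\varepsilon w_l$, with constants free of $\varepsilon$. For small $\varepsilon$ this pair occurs in (3.3). For large $l$ its term is at least
$$\exp(-C\varepsilon k_lw_l^{1/|\gamma|}),\qquad\exp(-C\varepsilon k_lw_l),\qquad(c_0w_l^{-1/\gamma})^{\lceil C\varepsilon k_l\rceil}$$
in the three cases of (4.3). Since $\varepsilon$ is arbitrary, the tests follow, the last by (4.2).

For sufficiency, fix $\varepsilon$ and put $u=N/k_l$. By (1.3), every pair in (3.3) has $u\ge cm_js_l$. Thus $u\ge u_0$ for some $u_0>0$, and $z\ge cw_lu^{-1/2}$. By Remark 1 we may assume $u\le c_1w_l^2$, with $c_1$ so small that $z\ge z_0$. This leaves $O(\log w_l)$ terms for each $l$, and we may ignore the capped values.

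If $\gamma<0$, then
$$Nx_+\ge ck_lu(w_l^2/u)^{1/(2|\gamma|)}\ge ck_lw_l^{\min(2,1/|\gamma|)}.$$
If $\gamma=0$, each term is at most $2e^{-cNz}\le2\exp(-ck_lw_l)$. The factor $\log w_l$ is absorbed by decreasing $c$. This settles $\gamma\le0$. In particular, (1.1) suffices when $-\frac12\le\gamma<0$.

If $\gamma>0$, put
$$R=\lceil\varepsilon k_lu\rceil,\qquad R_0=\lceil c_2k_l\rceil,\qquad c_2=\min(1,\varepsilon u_0/6).$$
The terms with $u>w_l$ have sum $O(2^{-\varepsilon k_lw_l})=O(w_l^{-R_0/\gamma})$. For $u\le w_l$ and large $l$,
$$x_-\le C(u/w_l^2)^{1/(2\gamma)}\le w_l^{-1/(3\gamma)}.$$
Those of these terms with $R\ge3R_0$ therefore have sum $O(w_l^{-R_0/\gamma})$. Finally, since $R\ge6c_2k_l$, the inequality $R<3R_0$ forces $R_0=1$ and $u\le2/\varepsilon$. There are boundedly many such terms, and each is $O(w_l^{-1/\gamma})$. The assumed test now gives (3.3). □

EXAMPLE 1. Let $m\asymp n$, and near zero let $q(s)=s^{1/2}(\log\log(1/s))^\tau$. This satisfies (1.1) exactly when $\tau>\frac12$. Among such $\tau$, almost sure validity holds:

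- for the uniform and normal quantile processes, if and only if $\tau>1$;
- for a density of order $x^{\kappa-1}$ at the endpoint, if and only if $\tau>1/\kappa$;
- for Student's law and for the empirical process, never.

With $q(s)=s^{1/2}(\log(1/s))^\tau$ and $\tau>0$, it holds for Student's law if and only if $\tau>1/\nu$.

EXAMPLE 2. The failure can be seen in the confidence bands themselves. Take $F$ uniform, $m=n$, $\lambda=1$, and the first weight of Example 1 with $\frac12<\tau<1$. Apply Proposition 1 with $n=2^j$, $r=1$, $a=1/n$ and $b=(\log j)/(4n)$. Together with the Hewitt–Savage law, it gives
$$U_{2,n}-U_{1,n}\ge(\log\log n)/(5n)\quad\text{infinitely often, a.s.}$$
The minimum is absent from the resample with conditional probability tending to $1/e$. Hence for $\alpha<1/e$, the bootstrap $(1-\alpha)$-quantile $c_n$ of $\sup|\tilde r_n|$ satisfies $\limsup c_n=\infty$ a.s. Yet $c_n$ is bounded in probability.

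For power weights no regularity of the tail is needed.

THEOREM 4.2. *Let $m\asymp n$ and $v(s)=s^\beta$. Assume that $g$ is positive and continuous and that* (3.2) *holds.*

(i) *If $0\le\beta<\frac12$, the bootstrap of $\tilde r_n$ is valid almost surely.*

(ii) *If $\beta>\frac12$, it is valid almost surely if and only if $E|\min(X_1,0)|^{2/(2\beta-1)}<\infty$.*

PROOF. Put $\kappa=|\beta-\frac12|$ and $L_l^*=\min_{l'}L_{l'}2^{\kappa|l-l'|}$. Since $\inf L_l>0$, we have $\sum_le^{-cL_l^*}\le C\sum_le^{-cL_l}$. So $L_l^*$ passes the test in (3.2). The increase of $Q$ over $I_l$ is at most $s_l^{1/2-\beta}L_l^{-1/2}$. Summing geometric series gives
$$\begin{aligned}Q(2s_l)-Q(0+)&\le Cs_l^{\kappa}(L_l^*)^{-1/2}&&\text{if }\beta<\tfrac12,\\ Q(\tfrac12)-Q(s_l)&\le Cs_l^{-\kappa}(L_l^*)^{-1/2}&&\text{if }\beta>\tfrac12.\end{aligned}\tag{4.4}$$
Fix $\varepsilon$, so that $\Delta\asymp s_l^{1/2-\beta}N^{-1/2}$. By Remark 1 we need only consider $N\le c_1L_l^*$, with $c_1$ small.

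In case (i), (4.4) gives $x_-=0$ for these pairs. By Remark 1 we may suppose that $x_+s_l\in I_{l'}$ for some $2\le l'\le l$. Then $\Delta\le Cs_{l'}^\kappa(L_{l'}^*)^{-1/2}$. Since $2\kappa\le1$, this gives $Nx_+\ge cL_{l'}^*$. Also $Nx_+\ge N$ and $Nx_+\ge c2^{l-l'}$. The exponential term is therefore at most
$$\exp\{-c(L_{l'}^*+N+2^{l-l'})\},$$
which is summable over all $l'$, $l\ge l'$ and dyadic $N\ge c$.

In case (ii), (4.4) gives $x_+s_l>\frac12$ for these pairs, so only the terms in $x_-$ matter. Assume without loss of generality that $Q(\frac12)=0$, and put $p=1/\kappa$. For fixed $N$,
$$\sum_lx_-\le\sum_l2^lF(-c2^{l/p}N^{-1/2})\le CN^{p/2}E|\min(X_1,0)|^p.$$
Since $(x_-/2)^{\lceil\varepsilon N\rceil}\le x_-2^{-\varepsilon N}$, the moment condition implies (3.3). Conversely, take $N=1$ and $\varepsilon$ small. By (4.4), $x_-\ge2^lF(-C2^{l/p})$. Summability of these terms is the moment condition. □

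EXAMPLE 3. The choice $\beta=0$ gives the unweighted process of Bickel and Freedman (1981), now taken up to the endpoint. The cutoff $\lambda/m$ can be dropped, since $Q_n$ and $\tilde Q_{m,n}$ are constant near zero. Under (3.2) there is no gap between the two kinds of validity. For $\beta=1$, which at the upper endpoint is the weight in the total time on test transform, the additional requirement is exactly a finite second moment in that tail.

**5. Choosing the resampling size.** With $m\asymp n$, neither half of Theorem 2.2 of Csörgő and Mason (1989) holds almost surely for all Chibisov–O'Reilly functions. We now find how far $m$ must be reduced.

THEOREM 5.1. *Assume* (1.3).

(i) *The bootstrap of $\alpha_{m,n}/q$ is valid almost surely for every Chibisov–O'Reilly function $q$ if and only if*
$$\sum_{n\ge16}\frac{m(n)}{n^2\log\log n}<\infty.$$

(ii) *Let $g$ be positive and continuous and satisfy* (4.1). *For $-\frac12\le\gamma<0$, the bootstrap of $\tilde r_n$ with $v=1/(gq)$ is valid almost surely for every Chibisov–O'Reilly function $q$. For other $\gamma$ this is so if and only if*
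$$\begin{aligned}m&=o(n\log\log\log n/\log\log n)&&\text{if }\gamma>0,\\ m&=O\big(n/(\log\log n)^{1/2}\big)&&\text{if }\gamma=0,\\ m&=O\big(n/(\log\log n)^{1-1/(2|\gamma|)}\big)&&\text{if }\gamma<-\tfrac12.\end{aligned}$$

PROOF. To construct weights, we specify $w_l$ for large $l$ and put $q=s_l^{1/2}w_l$ on $[s_l,2s_l)$. If $w_l^2=\omega_l\log l$ with $\omega_l\uparrow\infty$ and $\omega_{l+1}/\omega_l\to1$, this defines a Chibisov–O'Reilly function.

(i) Put $p_j=m_j/2^j$. The stated condition is equivalent to $\sum p_j/\log j<\infty$. If it fails, choose $\omega_l$ as above, with $\omega_{2l}\le2\omega_l$, so that $\sum p_j/(\omega_j\log j)=\infty$. For the resulting $q$ we have $t(b_j)\ge cb_j^{-2}/(\omega_j\log j)$. Since $2^jb_j^{-2}=p_j$, (2.6) fails.

Conversely, let the condition hold and let $q$ satisfy (1.1). We may assume $q(0+)=0$, since otherwise $t(b_j)$ is eventually zero. Put $M_j=1/(b_j^2t(b_j))$, so that the series in (2.6) is $\sum p_j/M_j$.

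If $s_l<t(b_j)\le2s_l$ with $l$ large, then $q(s_l)\le1/b_j$, and so $M_j\ge w_l^2/2$, where $w_l=q(s_l)/s_l^{1/2}$. Let $j^*$ be the largest index belonging to this $l$. The geometric growth of $b_j$ gives $M_j\ge c2^{j^*-j}w_l^2$. Hence $\sum_je^{-M_j/2}<\infty$. In particular, $M_j\to\infty$, and the set $S=\{j:M_j<\log j\}$ satisfies $\sum_{j\in S}j^{-1/2}<\infty$.

By (2.1), $p_{j'}\le Cp_j$ for $j'\ge j$. The convergence of $\sum p_j/\log j$ therefore gives $p_j=O((\log j)/j)$. Thus $\sum p_j/M_j$ converges both on $S$ and off $S$.

(ii) Use the tests of Theorem 4.1 in their dyadic form. By (1.3), $n/m\asymp k(m)$ and $\log\log n\sim\log\log m$.

For $\gamma>0$, the stated condition reads $k_l\log\log l/\log l\to\infty$. Suppose that it holds. If $w_l^2\le k_l$, the $l$th term of the test is eventually at most $e^{-w_l^2}$. Otherwise it is at most $k_l^{-ck_l/(2\gamma)}$, which is eventually below $l^{-2}$. So the test converges. If the condition fails, take $w_l=\log l$. For small $c$, the $l$th term is then at least $l^{-1/2}$ for infinitely many $l$. The terms are eventually nonincreasing, so the test diverges.

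In the remaining cases, put $\theta=1$ if $\gamma=0$ and $\theta=1/|\gamma|$ if $\gamma<-\frac12$, so that $\theta<2$. The condition reads $k_l\ge c_0(\log l)^{1-\theta/2}$ for some $c_0>0$ and all large $l$. Suppose that it holds, and let $M$ be large. If $w_l^2\le M\log l$, then
$$k_lw_l^\theta\ge c_0M^{\theta/2-1}w_l^2.$$
Otherwise $k_lw_l^\theta\ge c_0M^{\theta/2}\log l$. So $\sum\exp(-ck_lw_l^\theta)$ converges for each $c$.

If the condition fails, take $w_l^2=\omega_l\log l$, with $\omega_l$ increasing so slowly that $\liminf k_lw_l^\theta/\log l=0$. Again the terms are nonincreasing and exceed $l^{-1/2}$ infinitely often, so the test diverges. □

## APPENDIX

**Recurrence of large spacings.** The following proposition is in the spirit of the tests of Robbins and Siegmund (1972) for the sample minimum. It allows arbitrary ranks and needs no monotonicity. The last step of the proof is the Feller–Chung argument [see Chow and Teicher (1997)].

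PROPOSITION 1. *Consider a countable family of quadruples $(n,r,a,b)$, where $n$ is a power of two, $r$ is an integer with $1\le r\le n/2$, and $0<a\le b\le\frac12$. Suppose that each $(n,r)$ occurs at most a fixed number of times, and that*
$$\sum\Big(\frac{na}{2r}\Big)^r\exp(-4nb-2r)=\infty.\tag{A.1}$$
*Then, with positive probability, infinitely many of the events $\{U_{r,n}\le a,\ U_{r+1,n}>b\}$ occur.*

PROOF. Index the family by $\nu$. Write $n=2^j$, $\mu=nb+r$ and $n_*=\lfloor n/(2\mu)\rfloor$. The *block* of $\nu$ is $\{n_*+1,\dots,n\}$.

Let $A_\nu$ be the event that exactly $r$ of the $U_i$ in the block are at most $a$ and all the others in the block exceed $b$. Let $D_\nu$ be the event that $U_i>b$ for all $i\le n_*$. Their intersection implies the event in the proposition. Since $n_*\le n/2$ and $n_*b\le\frac12$,
$$P(D_\nu)\ge\tfrac12,\qquad P(A_\nu)\ge p_\nu:=(na/(2r))^re^{-2nb}.$$
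Condition (A.1) says that $\sum p_\nu e^{-2\mu_\nu}=\infty$.

Define $h$ by $2^h=2\mu$. If the blocks of $\nu$ and $\nu'$ meet, then $|j-j'|\le h+h'$. Since also $\mu'\ge r'$,
$$e^{-\mu'}\le e^{-r'/2}\exp\{-2^{(|j-j'|-h)^+}/4\}.$$
Summing over the $\nu'$ whose blocks meet that of $\nu$ gives
$$\sum_{\nu'}e^{-\mu'}\le C(1+h)\le Ce^{\mu}.\tag{A.2}$$

Fix $n_0$, and take a finite set $S$ of indices with $n\ge n_0$. Go through $S$ in decreasing order of $p_\nu e^{-\mu_\nu}$, and select an index whenever its block is disjoint from those already selected. Call the selected set $S_0$. The block of each $\nu'\in S$ meets that of some $\nu\in S_0$ with $p_\nu e^{-\mu_\nu}\ge p_{\nu'}e^{-\mu_{\nu'}}$. By (A.2),
$$\sum_{\nu\in S}p_\nu e^{-2\mu_\nu}\le C\sum_{\nu\in S_0}p_\nu.$$
Only finitely many indices have $n<n_0$, so we may choose $S$ such that $\sum_{S_0}p_\nu\ge1$.

The events $A_\nu$, $\nu\in S_0$, are independent. Hence at least one of them occurs with probability at least $1-1/e$. Order $S_0$ by the position of the blocks, and let $\tau$ be the last index for which $A_\nu$ occurs. The event $\{\tau=\nu\}$ depends only on the $U_i$ with $i>n_*$, so it is independent of $D_\nu$. Therefore
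$$P\Big(\bigcup_{\nu\in S_0}(A_\nu\cap D_\nu)\Big)\ge\sum_{\nu\in S_0}P\{\tau=\nu\}P(D_\nu)\ge\tfrac12(1-1/e).$$
Since $n_0$ is arbitrary, the proposition follows. □
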